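# Sharp controllability rates for the regularization of nonsmooth interfaces in regional optimal control problems with terminal constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Mayer problems for regional control systems with locally Lipschitz interfaces, convex velocity sets, a strong transverse hypothesis and $\ell$ scalar terminal equality constraints. For a free terminal point, Bayen, Bouali and Nacry showed that mollifying the interface yields convergent problems, and they suggested that controllability could give the same conclusion under constraints. We determine the Hölder exponents $\gamma\in(0,1]$ for which local controllability around an optimal control guarantees this convergence. For one constraint, every exponent does. For two constraints, the condition is $\gamma>1/2$. More precisely, a modulus $\omega$ suffices if $\int_0\omega(\delta)^2\delta^{-2}\,\mathrm d\delta<\infty$, whereas $\sqrt{\delta/|\log\delta|}$ does not. For $\ell\ge3$ and a single interface not containing the optimal terminal point, the condition is $\gamma=1$. With $\ell+2$ interfaces, even $\gamma=1$ fails. In our counterexamples the regularized values converge to a wrong limit. This happens for all centered mollifiers in the examples with one interface, and for all mollifiers in the others.

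## 1 Introduction

A regional control system follows different dynamics in different parts of the state space. Its necessary optimality conditions take the form of a hybrid maximum principle (HMP), in which the covector jumps when the trajectory crosses an interface; see [3, 8] for smooth interfaces. Bayen, Bouali and Nacry [4] extended the HMP to an interface described by a locally Lipschitz function $\psi$. They replace $\psi$ by a convolution $\psi*\rho_k$, apply the smooth HMP, and let $k\to\infty$.

Their argument rests on [4, Proposition 3.2]: under a strong transverse hypothesis, optimal trajectories of the regularized problems converge, along a subsequence, to an optimal trajectory of the original one. The terminal point is free in that result. In [4, Remark 3.1 and Section 5], the authors note that endpoint constraints may destroy the convergence, and suggest that a controllability hypothesis could restore it.

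The purpose of this paper is to find out how far this suggestion can be carried. We keep the convexity and transverse hypotheses of [4] and add a constraint $h(x(T))=0\in\mathbb R^\ell$. We say that the system is controllable with modulus $\omega$ if, near an optimal control, any small change of size $\delta$ in $h(x(T))$ can be produced by changing the control by $O(\omega(\delta))$ in $L^1$. The best possible rate is $\omega(\delta)=\delta$. The table lists exactly those $\gamma\in(0,1]$ for which $\omega(\delta)=\delta^\gamma$ guarantees convergence.

| | one interface | arbitrary number of interfaces |
|---|---|---|
| $\ell=1$ | every $\gamma$ | every $\gamma$ |
| $\ell=2$ | $\gamma>1/2$ | $\gamma>1/2$ |
| $\ell\geq3$ | $\gamma=1$ | none |

The entry $\gamma=1$ assumes that the optimal terminal point is not on the interface. For two constraints and an arbitrary number of interfaces, we also locate the threshold on the logarithmic scale: the modulus $\delta^{1/2}|\log\delta|^{-\beta}$ suffices if and only if $\beta>1/2$. The counterexamples do not depend on the mollifiers, and all of them apply to the standard kernel used in [4].

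Earlier results on the stability of endpoint constraints use generalized derivatives or conditions on multipliers. This is the case for Warga's derivate containers [14], for the regularization of smooth interfaces by Haberkorn and Trélat [8], and for criteria excluding infimum gaps [11, 12]. Controllability at a linear rate survives perturbations with a small Lipschitz constant [7], but mollification of a nonsmooth interface is in general small only in the uniform norm.

The work closest to our treatment of two constraints concerns nonlinear quotient mappings. Lifting curves through such mappings is a tool from [2]. Johnson, Lindenstrauss, Preiss and Schechtman [10] proved that a Lipschitz quotient mapping of the plane onto itself is a polynomial composed with a homeomorphism. They also treat weaker moduli, and a square-root threshold already appears there. Those mappings have finite fibers and a local degree. Our mappings are defined on a space of controls, and we replace the degree by a pigeonhole argument. For three constraints, we use the classical fact that an isolated zero with a null-homotopic link can be removed (see [6]). Open null-homotopic mappings onto $S^2$ are known to exist in the continuous category [13]; we need explicit ones with prescribed rates.

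Section 2 states the problem. Section 3 contains the convergence results (Theorems 3.1 and 3.2). Section 4 constructs the counterexamples, first with one interface (Theorem 4.1) and then with several (Theorem 4.2). Section 5 discusses what remains open.

## 2 Statement of the constrained hybrid problem

### 2.1 Notation and preliminaries

We write $|\cdot|$ for the Euclidean norm, $B[x,r]$ for a closed ball, and $b_+=\max\{b,0\}$. The norms of $L^1$ and $L^\infty$ on $[0,T]$ are $\|\cdot\|_1$ and $\|\cdot\|_\infty$. As in [4], strong-weak convergence of arcs means uniform convergence together with weak $L^2$ convergence of the derivatives. The letter $C$ denotes constants that may change from line to line.

We use three properties of the Clarke subdifferential $\partial_C\psi$ of a locally Lipschitz function [5, Chapter 2]:

- it is locally bounded and has a closed graph;
- for an absolutely continuous arc $x$, one has $(\psi\circ x)'(t)\in\partial_C\psi(x(t))\cdot\dot x(t)$ for a.e. $t$;
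- $\psi(y)-\psi(x)\in\partial_C\psi(x')\cdot(y-x)$ for some $x'$ on the segment $[x,y]$ (Lebourg's theorem).

A *modulus* is a continuous increasing function $\omega$ on some interval $[0,\delta_0]$, with $\omega(0)=0$. For $\beta\ge0$ and small $\delta$, we set
$$\omega_\beta(\delta):=\delta^{1/2}|\log\delta|^{-\beta}.$$

**Definition 2.1.** A mapping $F$ from a metric space into $\mathbb R^\ell$ is *$\omega$-open around* $a^*$ if there are $K,r_0>0$ with the following property. Whenever $d(a,a^*)\le r_0$ and $|y-F(a)|\le r_0$, there is $a'$ such that
$$F(a')=y,\qquad d(a',a)\le K\omega(|y-F(a)|).$$

### 2.2 Problem statement

Let $U\subset\mathbb R^m$ be nonempty and compact. Let $\mathcal U$ be the set of measurable controls $u:[0,T]\to U$, with the $L^1$ distance. Let $\psi_1>\dots>\psi_N$ be locally Lipschitz functions on $\mathbb R^n$. They define interfaces $\Gamma_i:=\{\psi_i=0\}$ and regions
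$$X_1:=\{\psi_1<0\},\qquad X_i:=\{\psi_i<0<\psi_{i-1}\}\ \ (2\le i\le N),\qquad X_{N+1}:=\{\psi_N>0\}.$$
The system is $\dot x=f_i(x,u)$ in $X_i$, with $x(0)=x_0\in X_1$. Each $f_i:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ is of class $C^1$, has convex velocity sets $f_i(x,U)$, and satisfies $|f_i(x,u)|\le c_f(1+|x|)$ for $u\in U$. Fix $R$ such that every arc starting at $x_0$ with $|\dot x|\le c_f(1+|x|)$ stays in $B[0,R]$ on $[0,T]$. We impose the strong transverse hypothesis of [4] throughout.

**Assumption 2.1.** There is $\kappa>0$ such that $v\cdot f_j(x,u)\ge\kappa$ for all $i$, all $x\in\Gamma_i\cap B[0,R]$, $v\in\partial_C\psi_i(x)$, $u\in U$ and $j\in\{i,i+1\}$.

As recalled in Section 3.1, each $u\in\mathcal U$ then generates a unique trajectory $x^u$. Given $C^1$ functions $g:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to\mathbb R^\ell$, we study
$$V:=\inf\{g(x^u(T))\;;\;u\in\mathcal U,\ E(u)=0\},\qquad E(u):=h(x^u(T)).\tag{2.1}$$
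The system is *$\omega$-controllable around* $u^*$ if $E$ is $\omega$-open around $u^*$. When $u^*$ is optimal, we write $x^*:=x^{u^*}$.

## 3 Regularization of the interfaces and sufficient rates

### 3.1 The approximated problems

A *sequence of mollifiers* consists of continuous functions $\rho_k\ge0$ on $\mathbb R^n$, with integral one and support in $B[0,\varepsilon_k]$, where $\varepsilon_k\downarrow0$. It is *centered* if $\int\xi\rho_k(\xi)\,\mathrm d\xi=0$ for all $k$. Replacing each $\psi_i$ by $\psi_{i,k}:=\psi_i*\rho_k$ defines trajectories $x_k^u$, a mapping $E_k$ and a value $V_k$. The index $k=\infty$ refers to the original problem, with $\varepsilon_\infty=0$.

**Definition 3.1.** The regularization *converges* if the approximated problems have optimal solutions for large $k$, if $V_k\to V$, and if every sequence of their optimal trajectories has a subsequence converging strongly-weakly to an optimal trajectory of (2.1).

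Let $L$ be a Lipschitz constant of all the $\psi_i$ on $B[0,R+1]$. By compactness, there is $\sigma\in(0,1)$ such that $\psi_i-\psi_{i+1}>2\sigma$ on this ball and
$$v\cdot f_j(x,u)\ge\kappa/2\tag{3.1}$$
whenever $x\in B[0,R]$, $|\psi_i(x)|\le2\sigma$, $|x'-x|\le\sigma$, $v\in\partial_C\psi_i(x')$, $u\in U$ and $j\in\{i,i+1\}$. We discard finitely many $k$ so that $(1+L)\varepsilon_k\le\sigma$ and $\psi_{1,k}(x_0)<0$.

The gradient $\nabla\psi_{i,k}(x)$ is an average of gradients of $\psi_i$ over $B[x,\varepsilon_k]$. Hence, for every $k\le\infty$ and every arc $x$ in $B[0,R]$,
$$\tfrac{\mathrm d}{\mathrm dt}\psi_{i,k}(x(t))\ge\kappa/2\tag{3.2}$$
at almost every $t$ such that $|\psi_{i,k}(x(t))|\le\sigma$ and $\dot x(t)\in\operatorname{co}\big(f_i(x(t),U)\cup f_{i+1}(x(t),U)\big)$.

Consequently, Filippov solutions meet the interfaces in order, at most once each. They are therefore exactly the arcs $x_k^u$ obtained by switching from $f_i$ to $f_{i+1}$ at the crossing times $\tau_{i,k}(u)$. We set $\tau_{i,k}(u)=T$ if the interface is not reached. The set $\mathcal S_k$ of these arcs is compact for the uniform norm, because the Filippov multimapping is upper semicontinuous with compact convex values and linear growth [1, Chapter 2].

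For $u,v\in\mathcal U$ and $s\in[0,T]$, let $[u,v]_s$ be the control equal to $v$ on $[0,s]$ and to $u$ on $(s,T]$. It depends continuously on $(u,v,s)$. We call $s\mapsto[u,v]_s$ the *splice* from $u$ to $v$. It stays within distance $\|u-v\|_1$ of both $u$ and $v$.

**Lemma 3.1.** *There is $\Lambda\ge1$ such that, for all $k\le\infty$, $u,v\in\mathcal U$ and $s\in[0,T]$:*

(i) $\|x_k^u-x_k^v\|_\infty+|E_k(u)-E_k(v)|+\sum_i|\tau_{i,k}(u)-\tau_{i,k}(v)|\le\Lambda\|u-v\|_1$;

(ii) $\|x_k^u-x^u\|_\infty+|E_k(u)-E(u)|\le\Lambda\varepsilon_k$;

(iii) $|E([u,v]_s)-E(u)|\le\Lambda\|x^v-x^u\|_\infty$.

*Proof.* Let $x=x_k^u$ and $\tilde x=x_{k'}^v$, with crossing times $\tau_i$ and $\tilde\tau_i$. Put
$$e(t):=\max_{[s,t]}|x-\tilde x|,\qquad \eta:=\max_i\max_{B[0,R]}|\psi_{i,k}-\psi_{i,k'}|,\qquad A:=e(s)+\int_s^T|u-v|+\eta.$$
Let $D_i$ be the set of times in $[s,T]$ lying between $\tau_i$ and $\tilde\tau_i$, and let $t_i:=\max\{s,\min\{\tau_i,\tilde\tau_i\}\}$. Outside the sets $D_i$, both arcs use the same field. Since $t_i$ is nondecreasing in $i$, Gronwall's lemma gives
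$$e(t_i)\le C\Big(A+\sum_{j<i}|D_j|\Big),\qquad e(T)\le C\Big(A+\sum_{j}|D_j|\Big).$$

Suppose that $|D_i|>0$ and, by symmetry, that $\tau_i<\tilde\tau_i$. Then $\psi_{i,k}(x(t_i))\ge0$, so
$$-Le(t_i)-\eta\le\psi_{i,k'}(\tilde x(t_i))<0.$$
If $Le(t_i)+\eta\le\sigma$, then (3.2) gives $|D_i|\le2(Le(t_i)+\eta)/\kappa$. Otherwise $|D_i|\le T(Le(t_i)+\eta)/\sigma$. Induction on $i$ now yields $e(T)+\sum_i|D_i|\le CA$.

Taking $s=0$ proves (i) and (ii). For (iii), apply the estimate on $[s,T]$ to $x^u$ and to the trajectory of $[u,v]_s$. The latter equals $x^v(s)$ at time $s$ and uses $u$ afterwards. □

By (i), no system is controllable with a modulus that is $o(\delta)$.

**Lemma 3.2.** *Let $u^*$ be optimal for (2.1). Suppose that, for every $d>0$ and all large $k$, there is $x\in\mathcal S_k$ with $h(x(T))=0$ and $\|x-x^*\|_\infty\le d$. Then the regularization converges.*

*Proof.* The hypothesis gives $\limsup V_k\le V$, and compactness of $\mathcal S_k$ gives optimal trajectories for large $k$. By Lemma 3.1(ii) and compactness of $\mathcal S_\infty$, any subsequence of these has a further subsequence converging uniformly to some $\bar x\in\mathcal S_\infty$. The derivatives are bounded, so the convergence is strong-weak. Since $h(\bar x(T))=0$, we have $V\le g(\bar x(T))\le\limsup V_k\le V$, which proves the lemma. □

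### 3.2 Convergence with one or two constraints

**Theorem 3.1.** *Let $N$ be arbitrary, and let the system be $\omega$-controllable around an optimal control $u^*$ of (2.1). Suppose that $\ell=1$, or that $\ell=2$ and*
$$\int_0^{\delta_0}\frac{\omega(\delta)^2}{\delta^2}\,\mathrm d\delta<\infty.\tag{3.3}$$
*Then the regularization converges for every sequence of mollifiers.*

*Proof.* Replacing $\omega(\delta)$ by $K\omega(\delta)+\delta$ preserves (3.3). We may thus assume that $K=1$, that $\omega$ is strictly increasing, and that $\omega(\delta)\ge\delta$. Fix $d\in(0,r_0]$. By Lemmas 3.1 and 3.2, it suffices to show that $E_k$ has a zero within distance $2d$ of $u^*$ for large $k$.

If $\ell=1$, choose $r>0$ and controls $u_\pm$ within $d$ of $u^*$ with $E(u_\pm)=\pm r$. For $\Lambda\varepsilon_k<r$, the function $E_k$ changes sign along the splice from $u_-$ to $u_+$, which stays within $2d$ of $u^*$.

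Now let $\ell=2$, and identify $\mathbb R^2$ with $\mathbb C$. For $j\ge j_0$, with $j_0$ large, define $r_j$, $\delta_j$ and $a_j$ by
$$r_j=2^{-j},\qquad \omega(\delta_j)=\frac{r_j}{4\Lambda},\qquad a_j=\frac{r_j^2}{\delta_j}.$$
Note that $\delta_j\le r_j/4$. We may assume $r_{j_0}\le r_0$.

**Step 1. The series $\sum a_j$ converges.** The numbers $\omega(\delta_j)^2$ form a geometric sequence of ratio $1/4$, so
$$\sum_{j:\,\delta_j\le\delta}\omega(\delta_j)^2\le\tfrac43\,\omega(\delta)^2.$$
Integrating against $\delta^{-2}\,\mathrm d\delta$ over $(0,\delta_{j_0}]$ gives $\sum_j\omega(\delta_j)^2(\delta_j^{-1}-\delta_{j_0}^{-1})<\infty$. The claim follows.

**Step 2. Lifting a curve.** Let $\|u-u^*\|_1+2a_j\le r_0$. Consider a curve in $\{|y|\ge r_j\}$ that starts at $E(u)$ and has length at most $2\pi r_j$. Cut it into at most $7r_j/\delta_j$ arcs of length at most $\delta_j$, with vertices $y_0,y_1,\dots$. Starting from $w_0=u$, controllability gives successive controls $w_i$ with
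$$E(w_i)=y_i,\qquad\|w_i-w_{i-1}\|_1\le r_j/(4\Lambda).$$
The sum of these distances is at most $2a_j$.

Join consecutive controls by splices. The $i$-th arc and the image under $E$ of the $i$-th splice both lie in the disc $B[y_{i-1},r_j/4]$, which misses the origin. We obtain a path in $\mathcal U$, called a *lift*, that stays within $2a_j$ of $u$. Its image lies in $\{|y|\ge r_j/2\}$ and has the same endpoints and the same variation of argument as the given curve.

**Step 3. A loop with nonzero winding number.** Choose $j$ with $2\sum_{i>j}a_i\le d/3$. Since $\mathcal S_\infty$ is compact, there is an integer $J$ such that, among any $J+1$ trajectories, two are at distance at most $r_j/(2\Lambda)$. Then choose $j'>j$ with
$$\omega(r_{j'})\le d/3,\qquad 2Ja_{j'}\le d/3.$$

Take $u_0$ within $d/3$ of $u^*$ such that $E(u_0)=r_{j'}$. Lift the circle $|y|=r_{j'}$ successively $J$ times. This produces controls $u_1,\dots,u_J$ with $E(u_i)=r_{j'}$. From each $u_i$, lift the real segments $[r_{j'},r_{j'-1}],\dots,[r_{j+1},r_j]$, ending at a control $v_i$ with $E(v_i)=r_j$. All these lifts stay within $d$ of $u^*$, so Step 2 applies each time.

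There are $i<i'$ such that $\|x^{v_i}-x^{v_{i'}}\|_\infty\le r_j/(2\Lambda)$. By Lemma 3.1(iii), $E$ maps the splice from $v_{i'}$ to $v_i$ into $B[r_j,r_j/2]$. Form the loop
$$\mathcal L:\quad u_i\to u_{i'}\to v_{i'}\to v_i\to u_i$$
from the lifts and this splice. It stays within $2d$ of $u^*$. Along it $|E|\ge r_{j'}/2$, and $E\circ\mathcal L$ has winding number $i'-i\ne0$ around the origin.

**Step 4. Conclusion.** If $\Lambda\varepsilon_k<r_{j'}/2$, then $E_k\circ\mathcal L$ has the same winding number. The homotopy $[\mathcal L(\cdot),u^*]_s$ contracts $\mathcal L$ to $u^*$ inside the ball of radius $2d$. The continuous mapping $E_k$ must therefore vanish in this ball. □

Condition (3.3) holds for $\delta^\gamma$ when $\gamma>1/2$, and for $\omega_\beta$ when $\beta>1/2$.

### 3.3 Convergence with one interface

**Theorem 3.2.** *Let $N=1$ and let $\ell$ be arbitrary. Suppose that the system is controllable with modulus $\omega(\delta)=\delta$ around an optimal control $u^*$ of (2.1), and that $x^*(T)\notin\Gamma_1$. Then the regularization converges for every sequence of mollifiers.*

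*Proof.* We drop the index of the interface and verify the hypothesis of Lemma 3.2. If $x^*$ does not meet $\Gamma$, then $x^*\in\mathcal S_k$ for large $k$. Otherwise it crosses $\Gamma$ at some $\tau^*\in(0,T)$. Let $\tau(u)$ denote the crossing time of $x^u$.

**Step 1. A change of time that moves the switching point.** For a small $\eta>0$, set $I:=[\tau^*-2\eta,\tau^*-\eta]$ and $\chi:=\mathbf 1_I-\mathbf 1_{I+3\eta}$. Let $\|u-u^*\|_1<\eta/\Lambda$, so that $|\tau(u)-\tau^*|<\eta$. For $|c|\le1/2$, let $z^{u,c}$ solve
$$\dot z=(1+c\chi(t))\,f_{i_u(t)}(z,u(t)),\qquad z(0)=x_0,$$
where $i_u(t)=1$ for $t<\tau(u)$ and $i_u(t)=2$ afterwards. Thus $z^{u,0}=x^u$.

The function $\varsigma(t):=\int_0^t(1+c\chi)$ is a bi-Lipschitz bijection of $[0,T]$. The arc $z^{u,c}\circ\varsigma^{-1}$ follows $f_1$ and then $f_2$, with the control $u\circ\varsigma^{-1}\in\mathcal U$. By (3.2),
$$\psi_k\big(z^{u,c}(\tau(u))\big)=0\quad\Longrightarrow\quad z^{u,c}\circ\varsigma^{-1}\in\mathcal S_k.\tag{3.4}$$

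Gronwall's lemma gives $\|z^{u,c}-z^{u,c'}\|_\infty\le C\eta|c-c'|$, with $C$ independent of $\eta$. Hence
$$z^{u,c}(\tau(u))-x^u(\tau(u))=c\int_If_1(x^u,u)\,\mathrm dt+O(\eta^2|c|).$$
For $t\in I$, the point $x^u(t)$ is within $O(\eta)$ of both points on the left-hand side. Lebourg's theorem and (3.1) therefore show that, for $\eta$ small enough,
$$c^{-1}\,\psi\big(z^{u,c}(\tau(u))\big)\ge\kappa\eta/4\qquad(c\neq0).\tag{3.5}$$
We fix such an $\eta$, and reduce $r_0$ so that $r_0<\eta/\Lambda$.

**Step 2. The perturbation has a small Lipschitz constant.** Put $\Phi(u,c):=h(z^{u,c}(T))$. We claim that
$$\big|\Phi(u,c)-\Phi(v,c)-E(u)+E(v)\big|\le o(1)\,\|u-v\|_1\quad\text{as }c\to0,\tag{3.6}$$
uniformly for $u,v$ within $r_0$ of $u^*$. The difference $\Delta^c:=z^{u,c}-z^{v,c}$ solves $\dot\Delta=A^c\Delta+B^c$, $\Delta(0)=0$, where
$$A^c:=(1+c\chi)\int_0^1D_xf_{i_u}(z^{v,c}+s\Delta^c,u)\,\mathrm ds,\qquad B^c:=(1+c\chi)\big(f_{i_u}(z^{v,c},u)-f_{i_v}(z^{v,c},v)\big).$$
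Uniform continuity of $D_xf_i$ on compact sets gives $\|A^c-A^0\|_\infty=o(1)$.

The set $\{i_u\ne i_v\}$ has measure at most $\Lambda\|u-v\|_1$, and $B^c-B^0=O(|c|)$ on it. Outside this set, uniform continuity of $D_uf_i$ gives $|B^c-B^0|\le o(1)|u-v|$. Therefore
$$\|B^0\|_1\le C\|u-v\|_1,\qquad\|B^c-B^0\|_1\le o(1)\|u-v\|_1.$$
It follows that $\|\Delta^c\|_\infty\le C\|u-v\|_1$ and $\|\Delta^c-\Delta^0\|_\infty\le o(1)\|u-v\|_1$. The mean value formula for $h$ and uniform continuity of $Dh$ yield (3.6).

**Step 3. A path of approximate zeros.** We use a Lyusternik-type iteration. Let $C_1$ be a Lipschitz constant of $\Phi$ with respect to $c$. Take $c_0\in(0,1/2]$ so small that $2(K+1)C_1c_0\le r_0$ and that the factor $o(1)$ in (3.6) is at most $1/(2K)$ for $|c|\le c_0$. Given an integer $J\geq1$, set $c^i:=ic_0/J$ and $u_0:=u^*$.

Suppose that $0\le i<J$ and $|\Phi(u_i,c^i)|\le C_1c_0/J$. Then $e:=\Phi(u_i,c^{i+1})$ satisfies $|e|\le2C_1c_0/J$. Choose $u_{i+1}$ with
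$$E(u_{i+1})=E(u_i)-e,\qquad\|u_{i+1}-u_i\|_1\le K|e|.$$
By (3.6), $|\Phi(u_{i+1},c^{i+1})|\le|e|/2\le C_1c_0/J$. All these controls stay within $2KC_1c_0\le r_0$ of $u^*$, so the induction continues. We proceed in the same way for negative $i$.

Join consecutive controls by splices, and interpolate $c$ linearly. This gives a continuous path of pairs $(u,c)$, going from $c=-c_0$ to $c=c_0$, along which $\|u-u^*\|_1\le2KC_1c_0$ and $|\Phi|\le C/J$.

**Step 4. Conclusion.** Let $L\varepsilon_k<\kappa\eta c_0/4$, a condition independent of $J$. By (3.5), the continuous function $\psi_k(z^{u,c}(\tau(u)))$ changes sign along the path. By (3.4), we obtain $x\in\mathcal S_k$ with $|h(x(T))|\le C/J$ and $\|x-x^*\|_\infty\le Cc_0$, where $C$ does not depend on $J$ or $c_0$. Let $J\to\infty$ and use the compactness of $\mathcal S_k$. Since $c_0$ is arbitrarily small, Lemma 3.2 applies. □

## 4 Optimality of the rates

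### 4.1 Open mappings with a removable zero

We first construct mappings $G:\mathbb R^p\times\mathbb R\to\mathbb R^\ell$ such that $G(0,0)=0$, such that $F:=G(\cdot,0)$ is $\omega$-open around $0$, and such that one of the following holds:

- **(A)** $G$ is of class $C^1$, and $G(a,s)\ne0$ whenever $s\ne0$;
- **(B)** $G$ is locally Lipschitz, and $|G(a,s)|\ge c_G|s|$ for some $c_G>0$.

**Lemma 4.1.** *Let $\ell=2$, $0\le\beta\le1/2$ and $\omega=\omega_\beta$. Such a mapping exists with $p=3$. It satisfies* (A) *if $\beta<1/2$, and* (B) *if $\beta=1/2$.*

*Proof.* For $r>0$, set $\lambda(r):=\log(e+1/r)$ and $\phi(r):=r\lambda(r)^{2\beta-1}$, and let $\phi(0):=0$. One has
$$\lambda\ge1,\qquad-1\le r\lambda'\le0,\qquad1\le r\phi'/\phi\le2.\tag{4.1}$$
In particular, $\phi$ is an increasing bijection of $[0,\infty)$, and $r\lambda(r)^{2\beta}$ is nondecreasing. Write $a=(\alpha,w_1,w_2)$ and $r=|(w_1,w_2,s)|$. Define $G=0$ for $r=0$, and
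$$G(a,s):=\phi(r)\exp\big(\mathrm i\pi w_1/r+\mathrm i\alpha\lambda(r)\big)\in\mathbb C\qquad(r>0).$$
For $r>0$,
$$|\partial_\alpha G|=r\lambda(r)^{2\beta},\qquad|D_{(w_1,w_2,s)}G|\le(2+\pi+|\alpha|)\,\lambda(r)^{2\beta-1}.$$
Thus $G$ is locally Lipschitz. If $\beta<1/2$, these derivatives tend to $0$ with $r$ and $G=o(r)$, so $G$ is of class $C^1$. As $|G|=\phi(r)$, the stated properties (A) and (B) follow.

To prove openness, let $s=0$, $w=(w_1,w_2)$, $|\alpha|\le1$ and $r=|w|\le1/2$. Let $\delta:=|y-F(a)|>0$ and write $\omega$ for $\omega_\beta(\delta)$. For small $\delta$,
$$\phi(\omega)\ge2\delta,\qquad\lambda(\omega)\ge\tfrac12|\log\delta|.$$
Put $r':=\phi^{-1}(|y|)$.

*Case 1: $r\le\omega$.* Then $|y|\le2\phi(\omega)\le\phi(2\omega)$, so $r'\le2\omega$. Keep $\alpha$ fixed. As $w'$ runs over the circle $|w'|=r'$, the point $F(\alpha,w')$ covers the circle of radius $|y|$. So we reach $y$ with $|w'-w|\le3\omega$.

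*Case 2: $r>\omega$.* Then $|y/F(a)-1|\le1/2$, so $y=F(a)e^\zeta$ with $|\zeta|\le2\delta/\phi(r)\le1$. By (4.1), both $|\log(r'/r)|$ and $|\lambda(r')-\lambda(r)|$ are at most $|\zeta|$. Define $w'$ and $\alpha'$ by
$$w'=(r'/r)\,w,\qquad\alpha'\lambda(r')=\alpha\lambda(r)+\operatorname{Im}\zeta.$$
Then $F(\alpha',w')=y$. Since $\lambda(r)\le2\lambda(r')$ and $r\lambda(r)\le1$, we have
$$|\alpha'-\alpha|\le\frac{4|\zeta|}{\lambda(r)},\qquad|w'-w|\le2r|\zeta|\le\frac{2|\zeta|}{\lambda(r)}.$$
The total displacement is therefore at most
$$\frac{12\delta}{r\lambda(r)^{2\beta}}\le\frac{12\delta}{\omega\lambda(\omega)^{2\beta}}\le\frac{24\delta}{\omega|\log\delta|^{2\beta}}=24\,\omega.\qquad\square$$

**Lemma 4.2.** *Let $\ell\ge3$, $0<\gamma\le1$ and $\omega(\delta)=\delta^\gamma$. Such a mapping exists with $p=\ell+2$. It satisfies* (A) *if $\gamma<1$, and* (B) *if $\gamma=1$.*

*Proof.* It suffices to treat $\ell=3$, since one may append identity components. Consider the winding map and the Hopf map,
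$$W:\mathbb C\to\mathbb C,\quad W(z)=z^2/|z|,\qquad H:\mathbb H\to\operatorname{Im}\mathbb H,\quad H(q)=q\,\mathrm i\,\bar q/|q|,$$
both extended by $0$ at the origin. They are surjective, norm-preserving, positively homogeneous of degree one, and smooth away from $0$.

Let $P$ be either of them, let $a,y\ne0$, and let $\vartheta\in[0,\pi]$ be the angle between $P(a)$ and $y$. There is a preimage $a'$ of $y$ at angle $\vartheta/2$ from $a$. This is clear for $W$. For $H$, take a unit quaternion with real part $\cos(\vartheta/2)$ whose rotation sends the direction of $H(a)$ to that of $y$. Multiply $a$ by it on the left and rescale. The law of cosines gives $|a'-a|\le|y-P(a)|$. Such a preimage also exists when $a=0$ or $y=0$.

Choose $\nu\ge1$ with $\nu^3=1/\gamma$, and put $S(z):=|z|^{\nu-1}z$ in any dimension. The inverse of $S$ is $1/\nu$-Hölder. Define $F$ as the composition
$$\mathbb C\times\mathbb R^3\xrightarrow{\ (S\circ W)\times S\ }\mathbb R^5=\mathbb H\times\mathbb R\xrightarrow{\ (S\circ H)\times S\ }\mathbb R^4=\mathbb H\xrightarrow{\ S\circ H\ }\mathbb R^3.$$
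Each factor is globally open with exponent $1/\nu$, so $F$ is $\delta^\gamma$-open. Moreover, $F$ is positively homogeneous of degree $1/\gamma$ and vanishes only at $0$. It is Lipschitz if $\gamma=1$, and of class $C^1$ if $\gamma<1$.

The restriction $F:S^4\to\mathbb R^3\setminus\{0\}$ is null-homotopic. Indeed, varying $\nu$ reduces the question to $\nu=1$. In that case $F$ maps $S^4$ to $S^2$, and its first factor is a self-map of $S^4$ of degree two. Its class is thus twice an element of $\pi_4(S^2)\cong\mathbb Z/2$ (see [9, Chapter 4]), hence zero.

Consequently, $F|_{S^4}$ extends from the equator $\{s=0\}$ to a continuous mapping $\bar F:S^5\to\mathbb R^3\setminus\{0\}$. The difference $\bar F(a,s)-F(a)$ vanishes on the equator. Approximate it, within $\frac12\min|\bar F|$, by a smooth mapping $Q$ on $S^5$ that vanishes near the equator. For $z=(a,s)$, set
$$G(z):=F(a)+|z|^{1/\gamma}Q(z/|z|).$$
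Then $G(a,0)=F(a)$ and $|G(z)|\ge\frac12(\min|\bar F|)\,|z|^{1/\gamma}$. The mapping $G$ is Lipschitz if $\gamma=1$, and of class $C^1$ if $\gamma<1$. □

Both of our control systems contain the following block. Fix a smooth function $\chi\ge0$ with support in $(4,5)$ and integral one, and let $U:=[-1,1]^{p+1+\ell}$. In every region,
$$\dot\theta=1,\qquad(\dot a,\dot b,\dot c)=\chi(\theta)\,u,\qquad(\theta,a,b,c)\in\mathbb R\times\mathbb R^p\times\mathbb R\times\mathbb R^\ell,\tag{4.2}$$
with zero initial values and $T>5$. The cost is $g=b$, and $u^*$ is the constant control $(0,-1,0)$. In formulas for $E$ and $E_k$, the letters $(a,b,c)$ stand for the terminal values $\int\chi u$, which range over $U$.

**Lemma 4.3.** *Consider a problem as in Section 2 that contains this block. Suppose that, for large $k$,*
$$E(u)=F(a)+b_+^2c,\qquad E_k(u)=F_k(a)+b_+^2c.$$
*Suppose also that $F(0)=0$, that $F$ is $\omega$-open around $0$, and that $F_k$ has no zero in $[-1,1]^p$. Then $u^*$ is optimal, the system is $\omega$-controllable around $u^*$, $V=-1$ and $V_k\to0$.*

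*Proof.* The control $u^*$ is feasible, and its cost $-1$ is the least possible. For $u$ close to $u^*$, the vector $a$ is small and $b<0$, so $E(u)=F(a)$.

Let $|a|\le1/2$ and $0<t:=2|a'-a|\le1$. Replace the first $p$ components $u^a$ of $u$ by
$$(1-t)\,u^a+t\,\big(a+(a'-a)/t\big).$$
The new control belongs to $\mathcal U$, changes $a$ into $a'$, and lies within $C|a'-a|$ of $u$. Thus $E$ inherits the $\omega$-openness of $F$.

If $E_k(u)=0$, then $b>0$, so $V_k\ge0$. By Lemma 3.1(ii), $F_k(0)\to0$. For large $k$, the choice $a=0$, $b=|F_k(0)|^{1/2}$, $c=-F_k(0)/|F_k(0)|$ is therefore feasible, and its cost tends to $0$. □

### 4.2 Failure of convergence in the case of one interface

**Theorem 4.1.** *Suppose that $\ell=2$ and $\omega=\omega_\beta$ with $0\le\beta<1/2$, or that $\ell\ge3$ and $\omega(\delta)=\delta^\gamma$ with $0<\gamma<1$. There is a control-affine problem satisfying the hypotheses of Section 2, with a single interface made of two half-hyperplanes, such that:*

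(i) *the system is $\omega$-controllable around an optimal control, whose trajectory ends off the interface;*

(ii) *$V=-1$, whereas $V_k\to0$ for every centered sequence of mollifiers.*

*Proof.* Take $G$ satisfying (A) from Lemma 4.1 or Lemma 4.2. Add to (4.2) a scalar variable $s$, with $s(0)=-4$, $\dot s=0$ in $X_1$ and $\dot s=1$ in $X_2$. Set
$$T:=6,\qquad\psi:=\theta-2+|b|,\qquad h:=G(a,s)+b_+^2c.$$
On the interface one has $\theta\le2$, so $\dot b=0$ there. Hence Assumption 2.1 holds with $\kappa=1$. Every trajectory crosses at time $2$ and ends in $X_2$ with $s(T)=0$. Thus $E(u)=G(a,0)+b_+^2c$.

For centered mollifiers,
$$\psi*\rho_k=\theta-2+\int|b-\xi_b|\,\rho_k(\xi)\,\mathrm d\xi,$$
where $\xi_b$ is the $b$-coordinate of $\xi$. For large $k$, every trajectory of the approximated system crosses at time $2-\mu_k$, where $\mu_k:=\int|\xi_b|\rho_k>0$. Hence $s(T)=\mu_k$ and $F_k=G(\cdot,\mu_k)$, which has no zero. Lemma 4.3 concludes the proof. □

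### 4.3 Failure of convergence in the case of several interfaces

We now encode $G$ in the interfaces, where it only needs to be Lipschitz. The mollification then acts on $G$ itself. To overcome this, two additional interfaces measure the spread of the mollifier, and the dynamics amplifies the measurement.

**Theorem 4.2.** *Suppose that $\ell=2$ and $\omega(\delta)=\sqrt{\delta/|\log\delta|}$, or that $\ell\ge3$ and $\omega(\delta)=\delta$. There is a control-affine problem satisfying the hypotheses of Section 2, with $N=\ell+2$ interfaces, such that:*

(i) *the system is $\omega$-controllable around an optimal control;*

(ii) *$V=-1$, whereas $V_k\to0$ for every sequence of mollifiers.*

*Proof.* Take $G$ satisfying (B) from Lemma 4.1 or Lemma 4.2, and compose it with the projection onto $[-2,2]^{p+1}$. It is now bounded and globally Lipschitz, with some constant $L_G>0$. The mapping $F$ is still $\omega$-open around $0$, and $|G(a,s)|\ge c_G|s|$ on $[-1,1]^{p+1}$. Fix $A>\sup|G|$ and $M:=2L_G/c_G$.

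**Step 1. Definition of the system.** Add to (4.2) variables $s,r\in\mathbb R$ and $y\in\mathbb R^\ell$, and write $z=(a,s)$. Set $\psi_i:=\theta-\Theta_i(z)$, where
$$\Theta_1:=2-\min\{|z|,1\},\qquad\Theta_2:=3,\qquad\Theta_{j+2}:=4+3j+G_j(z)/A\quad(1\le j\le\ell).$$
The $\Theta_i$ are strictly ordered and take no value in $[4,5]$. The new variables obey
$$\dot s=M\chi(\theta)\,r,\qquad\dot r=\mathbf 1_{X_2},\qquad\dot y_j=\mathbf 1_{X_3\cup\dots\cup X_{j+2}},$$
with $s(0)=0$, $r(0)=-1$ and $y_j(0)=-3j-1$. Let $T:=3\ell+6$ and $h:=Ay+b_+^2c$. Since $\dot z=0$ on every interface, Assumption 2.1 holds with $\kappa=1$.

**Step 2. The original problem.** The first two crossing times are $2$ and $3$. Thus $r=0$ after time $3$, and $s$ vanishes identically. The later crossing times are $\tau_{j+2}=4+3j+G_j(a,0)/A$. Hence
$$y_j(T)=-3j-1+\tau_{j+2}-\tau_2=G_j(a,0)/A,$$
and $E(u)=F(a)+b_+^2c$.

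**Step 3. The approximated problems.** Let $\xi_\theta$ and $\xi_z$ denote the corresponding coordinates of $\xi$, and put
$$m_k:=\int\xi_\theta\,\rho_k(\xi)\,\mathrm d\xi,\qquad\mu_k:=\int|\xi_z|\,\rho_k(\xi)\,\mathrm d\xi\in(0,\varepsilon_k].$$
Then
$$\psi_{i,k}=\theta-m_k-\int\Theta_i(z-\xi_z)\,\rho_k(\xi)\,\mathrm d\xi.$$
Let $k$ be so large that $(1+M)\varepsilon_k<1$. Since $z=0$ until time $4$, the first two crossing times are $2+m_k-\mu_k$ and $3+m_k$. Therefore $r=\mu_k$ on $[4,5]$, and $z=(a,M\mu_k)$ after time $5$.

The remaining crossings occur in $(5,T)$. The shift $m_k$ cancels in $\tau_{j+2}-\tau_2$, so $E_k(u)=F_k(a)+b_+^2c$ with
$$F_k(a)=\int G\big((a,M\mu_k)-\xi_z\big)\,\rho_k(\xi)\,\mathrm d\xi.$$
For every $a\in[-1,1]^p$, this gives
$$|F_k(a)|\ge|G(a,M\mu_k)|-L_G\mu_k\ge(c_GM-L_G)\,\mu_k=L_G\mu_k>0.\tag{4.3}$$
Lemma 4.3 concludes the proof. □

In both theorems, the approximated problems are feasible for large $k$. Every limit of their optimal trajectories is feasible for (2.1), but has cost $0$ instead of $-1$. Together with Theorems 3.1 and 3.2, this proves the table of Section 1 and the logarithmic threshold $\beta>1/2$.

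**Remark 4.1.** If the approximated constraint is relaxed to $|h(x(T))|\le\Lambda\varepsilon_k$, convergence holds for every feasible problem (2.1), without any controllability. Indeed, an optimal control stays feasible by Lemma 3.1(ii), and the proof of Lemma 3.2 applies. The order of this tolerance cannot be improved. For $\rho_k=\varepsilon_k^{-n}\rho(\cdot/\varepsilon_k)$, the number $\mu_k$ in (4.3) is a fixed positive multiple of $\varepsilon_k$. A tolerance $o(\varepsilon_k)$ therefore leaves the gap in Theorem 4.2 unchanged.

## 5 Discussion and conclusion

The convergence result of [4] does extend to terminal constraints under controllability, but only at the rates found above. With one interface, the critical Hölder exponents are $0$, $1/2$ and $1$ for one, two, and at least three constraints. With several interfaces and at least three constraints, no rate is sufficient. Our examples are control-affine with a convex control set, so they also satisfy the additional convexity hypothesis that [4] places on the adjoint equation. They limit the approximation scheme, and we make no claim that the HMP itself fails for them.

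Three cases are not settled here. First, condition (3.3) is shown to be sharp on the power and logarithmic scales, but we do not claim that it is necessary for every individual modulus. Second, our example at the endpoint $\beta=1/2$ uses four interfaces, and we do not know whether one is enough. Third, for $\ell\ge3$, the least number of interfaces for which the linear rate can fail is not determined. When the optimal trajectory ends off the interfaces, it lies between $2$ and $\ell+2$.

## References

[1] J.-P. Aubin, A. Cellina, *Differential Inclusions: Set-Valued Maps and Viability Theory*, Springer, 1984.

[2] S. Bates, W.B. Johnson, J. Lindenstrauss, D. Preiss, G. Schechtman, *Affine approximation of Lipschitz functions and nonlinear quotients*, Geom. Funct. Anal., vol. 9, pp. 1092–1127, 1999.

[3] T. Bayen, A. Bouali, L. Bourdin, *The hybrid maximum principle for optimal control problems with spatially heterogeneous dynamics is a consequence of a Pontryagin maximum principle for $L^1_\square$ local solutions*, SIAM J. Control Optim., vol. 62, 4, 2024.

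[4] T. Bayen, A. Bouali, F. Nacry, *Hybrid maximum principle for regional optimal control problems with nonsmooth interfaces*, preprint, September 2024.

[5] F.H. Clarke, *Optimization and Nonsmooth Analysis*, SIAM, 1990.

[6] A. Coffman, J. Lebl, *Removing isolated zeroes by homotopy*, arXiv:1712.01787.

[7] A.V. Dmitruk, A.A. Milyutin, N.P. Osmolovskii, *Lyusternik's theorem and the theory of extrema*, Russian Math. Surveys, vol. 35, 6, pp. 11–51, 1980.

[8] T. Haberkorn, E. Trélat, *Convergence results for smooth regularizations of hybrid nonlinear optimal control problems*, SIAM J. Control Optim., vol. 49, 4, pp. 1498–1522, 2011.

[9] A. Hatcher, *Algebraic Topology*, Cambridge University Press, 2002.

[10] W.B. Johnson, J. Lindenstrauss, D. Preiss, G. Schechtman, *Uniform quotient mappings of the plane*, Michigan Math. J., vol. 47, pp. 15–31, 2000.

[11] M. Motta, M. Palladino, F. Rampazzo, *Minimizers that are not impulsive minimizers and higher order abnormality*, arXiv:2603.11302.

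[12] M. Palladino, F. Rampazzo, *A geometrically based criterion to avoid infimum-gaps in optimal control*, arXiv:1909.05385.

[13] J.J. Walsh, *Monotone and open mappings on manifolds. I*, Trans. Amer. Math. Soc., vol. 209, pp. 419–432, 1975.

[14] J. Warga, *Fat homeomorphisms and unbounded derivate containers*, J. Math. Anal. Appl., vol. 81, pp. 545–560, 1981.
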